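# The Space Complexity of the Perceptron Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory an online learner needs for learning an $n$-dimensional linear classifier with margin $\gamma$. Storing the classifier takes about $\log(1/\gamma)$ bits per weight. We prove that learning it deterministically with few mistakes takes twice as many. A quantized maximum cosine update makes $O(1/\gamma^2)$ mistakes with $2\log(1/\gamma)+\varepsilon$ bits per weight in high dimension. With $2\log(1/\gamma)-1-\varepsilon$ bits per weight, every deterministic learner can be forced to make exponentially many mistakes. The factor $2$ persists in every dimension above a constant: $(2-\varepsilon)\log(1/\gamma)$ bits per weight force $\gamma^{-\Omega(n)}$ mistakes. Moreover, we determine how much memory randomness saves. In high dimension, a learner that tosses $r$ coins per example needs $(1+2^{-r})\log(1/\gamma)$ bits per weight, up to lower order terms, and this many suffice.

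## 1 Introduction

Linear classifiers are popular in large-scale learning because they can be trained in one pass with about as much memory as the classifier itself occupies. Bshouty and Haddad-Zaknoon [1] start from these two requirements. Their *Maximum Cosine Framework* (MCF) derives an update rule by maximizing a guaranteed cosine between the hypothesis and the target. This leaves a basic question. If memory is counted in bits, how much of it does a good mistake bound require, and could an algorithm that does not resemble the Perceptron use less?

The Perceptron makes at most $1/\gamma^2$ mistakes [2], as do ROMMA [3], PA [4] and the Maximum Cosine Perceptron [1]. Cherkaev et al. [5] showed that the Perceptron tolerates rounding errors smaller than $\gamma$. Its weight vector has norm $O(1/\gamma)$, so $2\log(1/\gamma)+O(1)$ bits per weight suffice. On the other hand, two unit targets at distance $2\gamma$ disagree on a legal example. Hence about $\log(1/\gamma)$ bits per weight are needed just to store the answer. Exhaustive search through a net attains this counting bound, with $O(1/\gamma)^n$ mistakes. To our knowledge, no better lower bound was known for learners with a polynomial mistake bound.

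Randomized rounding has long been used to save memory in training [6, 7], and the precision needed by restricted update rules was studied in [8]. For arbitrary algorithms, a cost of working precision is known up to constant factors for the coin problem [9], for mean estimation [10] and for deterministic counting [11]. The memory lower bounds for convex optimization and feasibility [12, 13] allow more memory than the Perceptron uses. They therefore cannot force more than $O(1/\gamma^2)$ mistakes.

In this work, we locate the memory threshold. Let $b$ be the number of bits per weight, and fix $\varepsilon>0$.

1. In high dimension, the MCF gives a deterministic learner with $b=2\log(1/\gamma)+\varepsilon$ and $O(1/\gamma^2)$ mistakes (Theorem 7). This is optimal to within one bit: $b\le 2\log(1/\gamma)-1-\varepsilon$ forces $e^{\Omega(\gamma^2n)}$ mistakes (Theorem 8).
2. For all $n\ge n_0(\varepsilon)$ and $\gamma\le\gamma_0(\varepsilon)$, with no relation between them, $b\le(2-\varepsilon)\log(1/\gamma)$ forces a deterministic learner to make $\gamma^{-\Omega(n)}$ mistakes (Theorem 9). Thus, between the counting bound and the threshold, exhaustive search is optimal up to the constant in the exponent.
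3. If the learner rolls a $q$-sided die on each trial, the threshold in high dimension becomes $(1+1/q)\log(1/\gamma)$ (Theorems 10 and 11). A single coin toss per mistake saves a quarter of the whole memory.

The lower bounds allow arbitrary hypotheses, unlimited computation and a free clock. In particular, the deterministic ones cover error feedback, sketching and every fixed dithering schedule. We do not close the one-bit gap in item 1, and we prove the lower bound of item 3 only in high dimension.

The lower bounds share one idea. The adversary splits the target into two parts, $v$ and $g$. If the learner records the next example coarsely, the adversary hides the margin in the rounding error, and nothing is learned about $g$. If the learner records it finely, the example displaces what was known about $v$.

This paper is organized as follows. In Sect. 2 we define the model and state five lemmas. In Sect. 3 we derive the quantized maximum cosine algorithm. Section 4 contains the deterministic lower bounds, and Sect. 5 treats learners with a die.

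## 2 The Bounded Memory Framework

### 2.1 Problem Settings

Throughout, $n\ge4$, $0<\gamma<1$, and $\log$ is to base $2$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$, and let $\mu$ be the uniform probability measure on it. We use the bound $\mathrm{vol}(\mathbb B)\le(2\pi e/n)^{n/2}$. A sequence of examples $(x_i,y_i)\in\mathbb B\times\{-1,+1\}$ is *$\gamma$-separable* if some *target* $w\in\mathbb B$ satisfies $y_iw^Tx_i\ge\gamma$ for all $i$.

A *learner with $b$ bits per weight* has $S\le2^{bn}$ states and starts in a fixed state $m_1$. On trial $i$ it is in state $m_i$. It receives $x_i$, predicts a label, receives $y_i$ and moves to state $m_{i+1}$. The prediction and the move are arbitrary Borel functions, which may depend on $i$, $n$ and $\gamma$.

A *$q$-learner* also rolls a fair $q$-sided die on each trial, and both functions may depend on the roll. Deterministic learners are the case $q=1$. The adversary fixes the target in advance and keeps the sequence $\gamma$-separable. It sees the current state, but not the coming roll. Against a deterministic learner, this amounts to a fixed sequence.

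Fix a trial and a state. Let $A$ be the set of $a\in\mathbb B$ such that $(a,+1)$ or $(-a,-1)$ is misclassified with probability at least $1/2$. To *play* $a\in A$ is to present that example, choosing the first if both qualify. This is legal when $w^Ta\ge\gamma$. For every $x\in\mathbb B$, one of $\pm x$ lies in $A$, so $\mu(A)\ge1/2$. For each value of the roll, the next state partitions $A$ into at most $S$ *cells*.

### 2.2 Leakage and Width Bounds

We now state the tools for the lower bounds. Their proofs are in Appendix A. The first lemma limits what the state can reveal about a hidden vector. It is a bound on maximal leakage in the sense of [14].

**Lemma 1.** *Let $v$ be a random vector. Given $v$, let $m_1,m_2,\dots$ be a Markov chain on $S$ states that has a fixed initial state and may halt. Each move is labeled* silent, weak *or* reset. *Let $\Lambda\ge1$, and let $Q_i,Q_i'$ be nonnegative matrices that do not depend on $v$, such that $Q_i+Q_i'$ has row sums at most $1$. Suppose that, given $v$ and $m_i=m$, the probability of moving to $m'$ is at most*

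$$Q_i(m,m')\ \text{ by a silent move},\qquad \Lambda Q_i'(m,m')\ \text{ by a weak move},\qquad \beta\ \text{ by a reset}.$$

*Let $X_{i,m}$ be sets with $\Pr[v\in X_{i,m}]\le\lambda$. Then the probability that, for some $i\le T$, we have $v\in X_{i,m_i}$ with at most $k$ weak moves since the last reset (or the start) is at most*

$$T(1+TS\beta)\Lambda^k\lambda .$$

For a nonempty Borel set $K\subseteq\mathbb B$, let $\mathrm{rad}(K)=\mu(K)^{1/n}$ and $h_K(g)=\sup_{a\in K}a^Tg$. In the next two lemmas, $0<\eta<1$ and

$$\omega=e^{-\eta^2n/4}.$$

**Lemma 2.** *If $g$ is uniform on the unit sphere, then $\Pr[h_K(g)\le\mathrm{rad}(K)-\eta]\le\omega$. In particular, for every $v\in\mathbb B$, both $\Pr[v^Tg\le-\eta]$ and $\mu\{a:a^Tv\le-\eta\}$ are at most $\omega$.*

**Lemma 3.** *Let $D\subseteq\mathbb B$ with $\mu(D)\ge6\omega$, and let $0\le t<1$ and $r>\eta$. For all $v\in\mathbb B$ outside a set of measure at most $r^n$,*

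$$\mu\{a\in D:\ a^Tv\ge tr-3\eta\}\ \ge\ \mu(D)\,\frac{(1-t^2)^{n/2}}{4n}.$$

These two lemmas are useful only when $\eta^2n$ is large. The next two replace them in Sect. 4.2. Given $J,\tau,\Gamma$ and a Borel function $\varphi:\mathbb B\to\mathbb R\cup\{+\infty\}$, call $v\in\mathbb B$ *critical for $\varphi$* if

$$\mu\{a:a^Tv\ge\varphi(a)-\Gamma\}\ge\tau^{n/(2J)}\qquad\text{and}\qquad\mu\{a:a^Tv>\varphi(a)+\Gamma\}<\tau^{2n}.$$

**Lemma 4.** *For every integer $J\ge2$ there is $\tau_0>0$, independent of $n$, with the following property. If $\tau\le\tau_0$ and $0<\Gamma<\tau^{J+1}/2$, then the critical vectors of any $\varphi$ have measure at most $\tau^{(J-1)n}$.*

**Lemma 5.** *Let $k\le n$ be a positive multiple of $4$. Let $L$ be an $n\times k$ matrix with independent $N(0,1/(64n))$ entries, and let $\xi$ be uniform in the unit ball of $\mathbb R^k$. If $0<\rho<1$ and $Z\subseteq\mathbb R^n$ has volume at most $(\rho/256)^n\mathrm{vol}(\mathbb B)$, then*

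$$\Pr_L\Big[\Pr_\xi[L\xi\in Z]>2\rho^{k/4}\Big]\le\rho^{nk/8}.$$

## 3 The Quantized Maximum Cosine Perceptron

In this section we normalize the target so that $\|w\|=1$. The conservative update of [1] raises a guaranteed cosine $\alpha$ to $\sqrt{\alpha^2+\gamma^2}$. We restate this gain as an angle, since the angle lost in rounding can then be subtracted from it.

**Lemma 6.** *Let $0\le\theta\le\pi/2$ and $\alpha=\cos\theta$. Let $u$ be a unit vector with $\alpha\,w^Tu\ge\alpha^2$, and let $a\in\mathbb B$ satisfy $u^Ta\le0$ and $w^Ta\ge\gamma$. Then the angle between $w$ and $z=\alpha u+\gamma a$ is at most $\theta-\arcsin\gamma^2$.*

*Proof.* We have $w^Tz\ge\alpha^2+\gamma^2\ge\|z\|^2$. Hence $\alpha^2+\gamma^2\le1$, and the angle is at most $\theta'=\arccos\sqrt{\alpha^2+\gamma^2}$. Finally,

$$\sin(\theta-\theta')\ge\sin(\theta-\theta')\sin(\theta+\theta')=\cos^2\theta'-\cos^2\theta=\gamma^2.\qquad\square$$

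Böröczky and Wintsche [15] proved that, for $0<\psi<\pi/2$, the unit sphere can be covered by caps of angular radius $\psi$ so that no point is covered more than $400n\ln n$ times. Such a cap projects onto an $(n-1)$-dimensional ball of radius $\sin\psi$. Therefore its normalized area is at least

$$(\sin\psi)^{n-1}/(2n).\tag{1}$$

Fix $0<\varepsilon<1$, and let $\mathcal C$ be the set of centers of such a covering with $\sin\psi=(1-\varepsilon)\gamma^2$. By (1), $|\mathcal C|\le800n^2\ln n\cdot((1-\varepsilon)\gamma^2)^{-(n-1)}$. Figure 1 summarizes the algorithm.

> **The QMCP algorithm**
> 1. Let $u$ be any member of $\mathcal C$; $k\gets0$.
> 2. Get $x$, predict $\mathrm{sign}(u^Tx)$, and get $y$.
> 3. On a mistake:
>    - $z\gets\sin(k\varepsilon\gamma^2)\,u+\gamma yx$.
>    - $u\gets$ the member of $\mathcal C$ that has maximum cosine with $z$; $k\gets k+1$.
> 4. Go to 2.

*Figure 1. The Quantized Maximum Cosine Perceptron.*

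**Theorem 7.** *On every $\gamma$-separable sequence, QMCP makes at most $\pi/(2\varepsilon\gamma^2)$ mistakes. Its number of bits per weight is at most*

$$2\log\frac1\gamma+\log\frac1{1-\varepsilon}+O\Big(\frac{\log(n/\varepsilon)}n\Big).$$

*Proof.* Let $\theta_k=\pi/2-k\varepsilon\gamma^2$. We prove by induction that after $k\ge1$ mistakes the angle between $u$ and $w$ is at most $\theta_k$. At mistake $k+1$, Lemma 6 applies with $\theta=\theta_k$; for $k=0$ this holds because $\alpha=0$. After rounding, the angle is at most

$$\theta_k-\arcsin\gamma^2+\arcsin((1-\varepsilon)\gamma^2)\le\theta_{k+1}.$$

Angles are nonnegative, so the mistake bound follows. The state $(u,k)$ takes at most $3|\mathcal C|/(\varepsilon\gamma^2)$ values. $\square$

The search in $\mathcal C$ is not time efficient. At the cost of $O(1)$ more bits per weight, one can round each coordinate separately, as in the case $q=1$ of Theorem 10.

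## 4 Lower Bounds for Deterministic Learners

### 4.1 Optimality to Within One Bit

**Theorem 8.** *For every $0<\varepsilon\le1$ there is $c>0$ such that the following holds whenever $n\ge1/(c\gamma^2)$. Every deterministic learner with $b\le2\log(1/\gamma)-1-\varepsilon$ makes at least $e^{c\gamma^2n}$ mistakes on some $\gamma$-separable sequence.*

*Proof.* Let $\Gamma=2^{1/2+\varepsilon/4}\gamma$. The memory bound and $S\ge1$ give

$$S\Gamma^{2n}\le2^{-\varepsilon n/2},\qquad\Gamma^n\le2^{-\varepsilon n/4}.\tag{2}$$

Choose an integer $J=J(\varepsilon)$ with $2^{\varepsilon/4}(1-6/J)\ge1+1/J$. Set $\eta=\Gamma/J$, $p=1/(2J+2)$ and $T=\lceil e^{c\gamma^2n}\rceil$. If $c$ is small enough, then $\gamma^2n\ge1/c$ implies

$$p\ge6\omega,\qquad(\omega p/(4n))^{1/n}\ge1-1/J.\tag{3}$$

Draw $v$ from $\mu$, and independently draw $g$ uniformly from the unit sphere. We first generate a sequence of states *without using $g$*. On each trial we also specify a set $K$ of vectors, all of which lead to the chosen next state. Afterwards we use $g$ to select the vector that is played from each $K$.

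Fix a trial $i$ and a state $m$. For $1\le j\le J$, put a cell $C$ in class $j$ if $(j-1)\eta<\mathrm{rad}(C)\le j\eta$. Put it in class $J+1$ if $\mathrm{rad}(C)>\Gamma$. Fix a class $j$ whose union $D$ has $\mu(D)\ge p$. This choice depends only on $(i,m)$. We consider two cases.

**Case I: $j=J+1$.** Draw $a$ uniformly from $D$ and move to the state of its cell $C$. The move does not depend on $v$, so it is silent. Let $K=\{a'\in C:v^Ta'\ge-\eta\}$.

By Lemma 2, the cells that lose more than half of their measure under this restriction have total measure at most $2\omega$. Thus, except with probability $2\omega/p$, we have $\mathrm{rad}(K)\ge2^{-1/n}\Gamma\ge\Gamma-\eta$. The vector $g$ is independent of $K$. By Lemma 2, except with a further probability $\omega$, some $a'\in K$ satisfies $(v+g)^Ta'\ge\Gamma-3\eta$.

**Case II: $j\le J$.** Let $s=j/J$ and $t=\sqrt{1-s^2}$. Let $X_{i,m}$ be the exceptional set of Lemma 3 for $D$, $t$ and $r=\Gamma$. If $v\in X_{i,m}$, halt. Otherwise the set

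$$D_v=\{a\in D:v^Ta\ge t\Gamma-3\eta\}$$

has measure at least $ps^n/(4n)$. Draw $a$ uniformly from $D_v$, move to the state of its cell $C$, and let $K=C\cap D_v$. Each cell of the class has measure at most $(s\Gamma)^n$. Hence the move is a reset with $\beta=4n\Gamma^n/p$.

If $j\ge2$, the class has at most $(s\Gamma-\eta)^{-n}$ cells. So, except with probability $\omega$, we have $\mu(K)\ge\omega(s\Gamma-\eta)^n\mu(D_v)$. By (3), this gives

$$\mathrm{rad}(K)\ge s(s\Gamma-\eta)(1-1/J)\ge s^2\Gamma-2\eta .$$

For $j=1$ this bound is trivial. By Lemma 2, except with a further probability $\omega$, some $a'\in K$ satisfies

$$(v+g)^Ta'\ge\big(\sqrt{1-s^2}+s^2\big)\Gamma-6\eta\ge\Gamma-6\eta .$$

We now bound the probability of failure within $T$ trials. Set $X_{i,m}=\emptyset$ in Case I, and apply Lemma 1 with no weak moves and $\lambda=\Gamma^n$. By (2), the probability of halting is at most

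$$T2^{-\varepsilon n/4}+(4n/p)\,T^22^{-\varepsilon n/2}.$$

The other exceptional events, together with the event $v^Tg>\eta$, have total probability at most $4T\omega/p$. Since $\omega\le e^{-\gamma^2n/(2J^2)}$, the sum is less than $1$ when $c$ is small enough.

Fix an outcome without failure and play the selected vectors $a'$. The learner follows the generated states and errs on all $T$ trials. Also $\|v+g\|\le\sqrt{2+2\eta}\le\sqrt2(1+1/J)$. Hence the target $w=(v+g)/\|v+g\|$ has margin at least

$$\frac{\Gamma(1-6/J)}{\sqrt2(1+1/J)}\ge\gamma.\qquad\square$$

### 4.2 The Threshold in Every Dimension

When $\gamma\ll1/\sqrt n$, a random example is no longer orthogonal to the target within the required tolerance. Imposing orthogonality directly would reveal information about the target. We therefore use random subspaces that are too large for the learner to store, a device that also underlies [12, 13]. One subspace contains $g$, and another supplies the silent moves.

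**Theorem 9.** *For every $0<\varepsilon\le1$ there are $c,\gamma_0,n_0>0$ such that the following holds for all $n\ge n_0$ and $\gamma\le\gamma_0$. Every deterministic learner with $b\le(2-\varepsilon)\log(1/\gamma)$ makes at least $\gamma^{-cn}$ mistakes on some $\gamma$-separable sequence.*

*Proof.* Set

$$J=\lceil12/\varepsilon\rceil,\quad\tau=(7\gamma)^{1/(J+1)},\quad\Gamma=3\gamma,\quad k=4\Big\lfloor\frac n{2048J^2}\Big\rfloor,\quad T=\lceil\tau^{-k/(32J)}\rceil .$$

Choose $n_0$ so that $k\ge256J^2$. Choose $\gamma_0$ so that $\tau$ is sufficiently small in terms of $J$. Then Lemma 4 applies, and $T\ge\gamma^{-cn}$ with $c=\Omega(\varepsilon^4)$. Moreover,

$$\gamma\ge\tau^{J+2},\qquad S\le\tau^{-(2J-8)n}.\tag{4}$$

**The target.** Let $G,H$ be independent $n\times k$ matrices distributed as in Lemma 5. Independently, let $v$ be uniform in $\frac12\mathbb B$. Using operator norms, let $\mathcal O$ be the event

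$$\|G\|\le\tfrac12,\quad\|H\|\le\tfrac12,\quad\|H^TG\|\le\gamma,\quad\|H^Tv\|\le\gamma .$$

Since $\mathbb E\|G\|\le(\sqrt n+\sqrt k)/(8\sqrt n)\le1/4$, the first two conditions hold together with probability at least $1/4$. Given $G$ and $v$, multiply by $\gamma$ the components of the columns of $H$ in the span of $G$ and $v$. This map sends any triple satisfying the first two conditions into $\mathcal O$. It does not decrease the Gaussian density, and its Jacobian is at least $\gamma^{k(k+1)}$. Hence

$$\Pr[\mathcal O]\ge\tfrac14\gamma^{k(k+1)}\ge\tfrac14\tau^{4Jk^2}.\tag{5}$$

Draw $(G,H,v)$ conditioned on $\mathcal O$. Let $w=v+G\zeta\in\mathbb B$, where $\zeta$ is independent and uniform in the unit ball of $\mathbb R^k$.

**The moves.** We generate the states without using $\zeta$. Fix $(i,m)$. Call a cell *large* if its measure is at least $\tau^{(J-2)n}$, and *small* otherwise. Let $E$ be the set of vectors $a$ in small cells with $\|G^Ta\|\le\gamma$. Let $X_{i,m}$ be the set of critical vectors of the function that is $0$ on $E$ and $+\infty$ elsewhere. If $v\in X_{i,m}$, halt. Otherwise at least one of the following cases holds, and we use the first that does.

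**Case I: $\mu\{a\in E:v^Ta>\Gamma\}\ge\tau^{2n}$.** Play a uniform member $a$ of this set. It is legal, since $w^Ta>3\gamma-\gamma$. Its cell is small, so the move is a reset with $\beta=\tau^{(J-4)n}$.

**Case II: $\mu\{a\in E:v^Ta\ge-\Gamma\}<\tau^{n/(2J)}$.** Draw a fresh $\xi$ uniformly from the unit ball of $\mathbb R^k$. Let $x=H\xi$ if $H\xi\in A$, and $x=-H\xi$ otherwise. Move to the state of the cell $C$ of $x$. Given $H$, this move is silent. On $\mathcal O$ we have $w^Tx\ge-2\gamma$. Say that the trial *fails* if

$$w\in U_x:=\{u\in\mathbb B:h_C(u)\le u^Tx+\Gamma\}.$$

If it does not fail, then $C$ contains a vector $a$ with $w^Ta>\gamma$, and we play it. For the analysis, the generation of states continues even after a failed trial.

**The probability of halting.** Condition on $G$ and $H$. Then $v$ is uniform on $\{v\in\frac12\mathbb B:\|H^Tv\|\le\gamma\}$. Contracting the span of $H$ by $\gamma$ shows that this set has measure at least $2^{-n}\gamma^k\ge\tau^{2n}$. By Lemma 4, we may use $\lambda=\tau^{(J-3)n}$ in Lemma 1. By (4), $S\beta\lambda\le\tau^n$. So we halt within $T$ trials with probability at most $2T^2\tau^n$.

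**The probability of a failed trial.** Call $x\in A$ *good* if its cell $C$ is large and $x$ is not critical for $h_C$. There are at most $\tau^{-(J-2)n}$ large cells. By Lemma 4, the set $Y$ of their points that are not good has measure at most $\tau^n$. For $x\in C$ we always have $u^Tx\le h_C(u)$, so the second condition of criticality holds automatically. Hence

$$\mu(U_x)<\tau^{n/(2J)}\quad\text{for every good }x.\tag{6}$$

In Case II, let $Z$ be the union of $Y\cup\{a\in E:v^Ta\ge-\Gamma\}$ and its reflection through the origin. Outside Case II, let $Z=\emptyset$. Then $\mu(Z)\le4\tau^{n/(2J)}$. On $\mathcal O$, the vector $x$ drawn in Case II satisfies $\|G^Tx\|\le\gamma$ and $|v^Tx|\le\gamma$. So $x$ is good unless $H\xi\in Z$. Given $(G,H,v)$ in $\mathcal O$ and $m_i=m$, trial $i$ therefore fails with probability at most $F_{i,m}+F'_{i,m}$, where

$$F_{i,m}=\Pr_\xi[H\xi\in Z],\qquad F'_{i,m}=\Pr_{\xi,\zeta}[x\text{ is good and }G\zeta\in U_x-v].$$

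Here we used that the states are independent of $\zeta$.

We estimate these quantities before conditioning on $\mathcal O$. The set $Z$ does not depend on $H$. For fixed $\xi$, neither the set $U_x-v$ nor the goodness of $x$ depends on $G$. Let $\rho=\tau^{1/(4J)}$, so that $4\tau^{n/(2J)}\le(\rho/256)^n$. Apply Lemma 5 to $H$ and, using (6), to $G$. With $p=2\tau^{k/(16J)}$ and $\delta=\tau^{nk/(32J)}$, we obtain

$$\mathbb E(F_{i,m}-p)_+\le\delta,\qquad\mathbb E(F'_{i,m}-p)_+\le\delta .$$

Now sum these excesses over all $TS$ pairs $(i,m)$ and condition on $\mathcal O$. Some trial fails with probability at most $2pT+2TS\delta/\Pr[\mathcal O]$. Both $2Jn$ and $4Jk^2$ are at most $nk/(128J)$. So (4) and (5) give $S\delta/\Pr[\mathcal O]\le4\tau^{nk/(64J)}\le4\tau^n$.

Altogether, we halt or fail with probability at most $2T^2\tau^n+2pT+8T\tau^n<1$. Any other outcome gives a $\gamma$-separable sequence of $T$ mistakes. $\square$

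## 5 Learners With a Die

### 5.1 The Random Digit Perceptron

Deterministic rounding is expensive because its errors can all point away from the target. A $q$-learner needs only the *average* of its $q$ possible roundings to be accurate. It can therefore split the low order part of each weight into $q$ digits and keep just one of them. The same roll serves all the weights. Figure 2 summarizes the algorithm, where $P=\lceil(8/\gamma)^{1/q}\rceil$.

> **The Random Digit Perceptron**
> 1. $u\gets0$.
> 2. Get $x$, predict $\mathrm{sign}(u^Tx)$, and get $y$.
> 3. On a mistake:
>    - Let $z$ be the projection of $u+yx$ onto $(2/\gamma)\mathbb B$.
>    - For each coordinate $l$, expand $q\sqrt n\,z_l=N_l+\sum_{j\ge1}d_{l,j}P^{-j}$ in base $P$, with $N_l\in\mathbb Z$.
>    - Roll $j\in\{1,\dots,q\}$. Set $u_l\gets(N_l+q\,d_{l,j}P^{-j})/(q\sqrt n)$ for all $l$.
> 4. Go to 2.

*Figure 2. The Random Digit Perceptron.*

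**Theorem 10.** *The Random Digit Perceptron is a $q$-learner with $(1+1/q)\log(1/\gamma)+O(\log 2q)$ bits per weight. Its expected number of mistakes is at most $4/\gamma^2$.*

*Proof.* The state consists of $j$, the vector $N$ and the $n$ retained digits. Since $\|N\|\le3q\sqrt n/\gamma$, comparing volumes shows that $N$ takes at most $(17q/\gamma)^n$ values. Thus $S\le q(17qP/\gamma)^n$, which gives the memory bound.

Let $w^*=2w/\gamma$. On a mistake, $yu^Tx\le0$ and $y{w^*}^Tx\ge2$. Projection does not increase the distance to $w^*$, so

$$\|z-w^*\|^2\le\|u-w^*\|^2-3.$$

The new hypothesis is $z+e$, where $\|e\|\le1$ and $\|\mathbb Ee\|\le P^{-q}\le\gamma/8$. Since $\|z-w^*\|\le4/\gamma$, rounding increases the expected squared distance by at most $2$. So each mistake decreases $\|u-w^*\|^2$ by at least $1$ in expectation. This quantity is nonnegative and starts at no more than $4/\gamma^2$. $\square$

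### 5.2 A Matching Lower Bound

**Theorem 11.** *For every $q$ there is $C_q$ such that the following holds for $T\ge2$ and $n\ge C_q\gamma^{-2}\log T\log n$. Every $q$-learner with*

$$b\le\Big(1+\frac1q\Big)\log\frac1\gamma-\frac12\log\log T-C_q$$

*can be forced to make at least $T/4$ mistakes in expectation.*

*Proof.* Set

$$\Gamma=8\gamma,\quad\eta=\gamma,\quad p=\frac1{2q+2},\quad k=\lceil q\ln(10T)\rceil,\quad t=\frac1{\sqrt{2k}},\quad\Lambda=4n(1-t^2)^{-n/2}.$$

For large $C_q$ we have $p\ge6\omega$ and $\Lambda^k\le(4n)^k2^{n/2}\le2^n$. Draw $v$ and $g$ as in Theorem 8, and let $w=(v+g)/2$. Again, the states are generated independently of $g$.

Fix $(i,m)$. For $1\le j\le q$, let $A_j$ be the union of the cells for roll $j$ that have measure at most $\Gamma^{n/q}$. Let $A_0=A\setminus\bigcup_{j\ge1}A_j$. Fix an index $j\in\{0,\dots,q\}$ with $\mu(A_j)\ge p$.

**Case I: $j=0$.** A *joint cell* is an intersection of $q$ cells, one for each roll. The set $A_0$ consists of at most $\Gamma^{-n}$ joint cells. Draw $a$ uniformly from $A_0$, and let $K$ be the set of $a'$ in its joint cell with $v^Ta'\ge-\eta$.

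The probability that $a\notin K$ is at most $\omega/p$. The probability that $a\in K$ and $\mathrm{rad}(K)<\Gamma/2$ is at most $2^{-n}/p$. By Lemma 2, except with a further probability $\omega$, some $a'\in K$ has $(v+g)^Ta'\ge\Gamma/2-2\eta=2\gamma$. Play $a'$. For every roll it leads to the same state as $a$, so the move is silent.

**Case II: $j\ge1$.** Let $X_{i,m}$ be the exceptional set of Lemma 3 for $A_j$, $t$ and $r=\Gamma/t$. If $v\in X_{i,m}$, halt. Otherwise play a uniform member $a$ of $\{a\in A_j:v^Ta\ge\Gamma-3\eta\}$. It is legal unless $g^Ta\le-\eta$, which has probability at most $\omega$.

The density of $a$ is at most $\Lambda$ times the uniform density on $A_j$. If the roll differs from $j$, the move is therefore weak. If the roll is $j$, it is a reset with $\beta=\Lambda\Gamma^{n/q}/p$.

Each trial in Case II is a reset with probability $1/q$. So the probability that $k$ weak moves occur with no reset between them is at most $T(1-1/q)^k\le1/10$.

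If Case II never applies, we never halt. If it applies to some $(i,m)$, then $S\Gamma^{n/q}\ge p$, and hence $S\beta\ge1$. Lemma 1 then bounds the probability of halting with fewer than $k$ weak moves since the last reset by

$$2T^2S\beta\Lambda^{k-1}(\Gamma/t)^n\le\frac{2T^2}p\Big(2^{b+1}\Gamma^{1+1/q}\sqrt{2k}\Big)^n\le\frac{2T^2}p\,2^{-n}.$$

The remaining exceptional events have total probability at most $T(2\omega+2^{-n})/p$. For large $C_q$, all these bounds add up to at most $1/2$.

The adversary ends the sequence when it halts or lacks a legal play. It thus plays at least $T/2$ trials in expectation, and each is a mistake with conditional probability at least $1/2$. By averaging, some fixed pair $(v,g)$ yields at least $T/4$ expected mistakes. $\square$

In particular, in high dimension, a $q$-learner with $(1+1/q-\varepsilon)\log(1/\gamma)$ bits per weight can be forced to make $\exp(\Omega_q(\gamma^{-2\varepsilon}))$ mistakes as $\gamma\to0$.

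## A Proofs of Sect. 2

*Proof (Lemma 1).* Let $\nu_1$ be the unit mass at $m_1$, and let $\nu_{i+1}=\nu_i(Q_i+Q_i')+\beta\mathbf 1$. These row vectors do not depend on $v$. For $i\le T$, their total mass is at most $1+TS\beta$. We claim that for every $k$ and $v$,

$$\Pr[m_i=m\text{ with at most }k\text{ weak moves since the last reset}\mid v]\le\Lambda^k\nu_i(m).$$

This follows by induction on $i$. Silent moves contribute at most $\Lambda^k\nu_iQ_i$. Weak moves contribute at most $\Lambda^{k-1}\nu_i\cdot\Lambda Q_i'$, and resets at most $\beta\mathbf 1$. Now integrate over $v\in X_{i,m}$ and sum over $i$ and $m$. $\square$

*Proof (Lemma 2).* Urysohn's inequality states that $\mathbb Eh_K(g)\ge\mathrm{rad}(K)$ [16]. A $1$-Lipschitz function on the sphere falls $\eta$ below its mean with probability at most $e^{-(n-1)\eta^2/2}\le\omega$ [17]. Apply this to $h_K$. The other statements follow by taking $K=\{v\}$ and using polar coordinates. $\square$

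*Proof (Lemma 3).* Let $X$ be the set of $v$ that violate the inequality, and suppose that $\mu(X)>r^n$. In particular $r<1$. For a unit vector $g$, let $V_g=\{a\in\mathbb B:a^Tg\ge t\|a\|\}$. By (1), this cone has measure $\sigma\ge(1-t^2)^{n/2}/(2n)$.

The average of $\mu(D\cap V_g)$ over $g$ is $\sigma\mu(D)$. By Lemma 2, $h_X(g)>r-\eta$ except with probability $\omega$. So there are $g$ and $v\in X$ with

$$v^Tg>r-\eta,\qquad\mu(D\cap V_g)\ge\sigma(\mu(D)-\omega).$$

Let $a$ be uniform in $V_g$. Then $\|a\|<1-\eta$ with probability $(1-\eta)^n\le\omega$. The component of $a$ orthogonal to $g$ is rotation invariant in $g^\perp$. Its inner product with $v$ is therefore below $-\eta$ with probability at most $e^{-(n-2)\eta^2/2}\le\omega$. Outside these two events,

$$a^Tv\ge t(1-\eta)(r-\eta)-\eta\ge tr-3\eta .$$

Thus the set in the lemma has measure at least $\sigma(\mu(D)-3\omega)\ge\sigma\mu(D)/2$. This contradicts $v\in X$. $\square$

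*Proof (Lemma 4).* We first note that independent, identically distributed vectors $z,z'$ in $\mathbb R^n$ satisfy

$$\Pr[\|z-z'\|\le Rs]\le(13R)^n\Pr[\|z-z'\|\le s]\qquad(R\ge1,\ s>0).\tag{7}$$

Indeed, tile space by cubes of diameter $s$, with probabilities $p_l$. By comparing volumes, at most $(13R)^n$ cubes lie within distance $Rs$ of a given cube. Since $2p_lp_{l'}\le p_l^2+p_{l'}^2$, the left side of (7) is at most $(13R)^n\sum_lp_l^2$, which proves it.

Suppose that the critical set has measure greater than $\tau^{(J-1)n}$. Draw $v$ uniformly from it, and then draw $a$ uniformly from $\{a\in\mathbb B:a^Tv\ge\varphi(a)-\Gamma\}$. Given $v$, the density of $a$ with respect to $\mu$ is at most $\tau^{-n/(2J)}$. Let $(v',a')$ be an independent copy of $(v,a)$.

Put $P_j=\Pr[\|v-v'\|\le2\tau^j]>0$. Then $P_0=1$ and $P_J\le(2\tau)^n$. So some $j<J$ has $P_{j+1}\le(2\tau)^{n/J}P_j$. Let $r=\tau^j$. Following Minty's parametrization of monotone sets [18], consider $z=a+v/r$ and $z'=a'+v'/r$. If $\|v-v'\|\le2r$, then $\|z-z'\|\le4$. Hence by (7), the event $\mathcal E=\{\|z-z'\|\le\tau\}$ satisfies

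$$\Pr[\mathcal E]\ge(\tau/52)^nP_j.\tag{8}$$

We split $\mathcal E$ into two cases.

**Case 1: $\|v-v'\|\le2\tau r$.** Then $\|a-a'\|\le3\tau$. This part of $\mathcal E$ has probability at most

$$P_{j+1}(3\tau)^n\tau^{-n/(2J)}\le\big(6\tau^{1+1/(2J)}\big)^nP_j .$$

**Case 2: $\|v-v'\|>2\tau r$.** Then

$$(a-a')^T(v-v')\le\tau\|v-v'\|-\|v-v'\|^2/r<-2\tau^2r<-4\Gamma .$$

It follows that $a^Tv'+a'^Tv>\varphi(a)+\varphi(a')+2\Gamma$. So $a^Tv'>\varphi(a)+\Gamma$ or $a'^Tv>\varphi(a')+\Gamma$. Given $v$ and $v'$, each of these events has probability at most $\tau^{2n-n/(2J)}$, by criticality. Also $\mathcal E$ implies $\|v-v'\|\le3r$, which by (7) has probability at most $20^nP_j$. So this part of $\mathcal E$ has probability at most $2\big(20\tau^{2-1/(2J)}\big)^nP_j$.

When $\tau$ is small in terms of $J$, the sum of the two bounds contradicts (8). $\square$

*Proof (Lemma 5).* Let $s=\sqrt\rho/2$. The part of the unit ball of $\mathbb R^k$ within distance $s$ of a subspace of dimension at most $k/2$ lies in a product of two $(k/2)$-dimensional balls, of radii $1$ and $s$. Its relative volume is therefore at most $\binom{k/2}{k/4}s^{k/2}\le\rho^{k/4}$.

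Draw $\xi_1,\dots,\xi_{k/2}$ independently. Let $\mathcal E$ be the event that, for every $j$, we have $L\xi_j\in Z$ and $\xi_j$ is at distance at least $s$ from the span of its predecessors. For any $L$ with $\Pr_\xi[L\xi\in Z]>2\rho^{k/4}$, the event $\mathcal E$ has probability at least $(\rho^{k/4})^{k/2}$.

Now fix vectors $\xi_j$ that satisfy the distance conditions. Given the earlier images, $L\xi_j$ is an isotropic Gaussian with variance at least $\rho/(256n)$ in each coordinate. It lies in $Z$ with probability at most

$$\Big(\frac{256n}{2\pi\rho}\Big)^{n/2}\Big(\frac\rho{256}\Big)^n\Big(\frac{2\pi e}n\Big)^{n/2}\le\rho^{n/2}.$$

Hence $\Pr[\mathcal E]\le\rho^{nk/4}$. The probability in the lemma is at most $\rho^{nk/4-k^2/8}\le\rho^{nk/8}$. $\square$

## References

1. N. H. Bshouty, C. A. Haddad-Zaknoon. The maximum cosine framework for deriving perceptron based linear classifiers. arXiv:1707.00821.
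2. A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
3. Y. Li, P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning* 46, 2002.
4. K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer. Online passive-aggressive algorithms. *JMLR* 7, 2006.
5. A. Cherkaev, W. Tai, J. Phillips, V. Srikumar. Learning in practice: reasoning about quantization. arXiv:1905.11478.
6. M. Höhfeld, S. E. Fahlman. Probabilistic rounding in neural network learning with limited precision. *Neurocomputing* 4, 1992.
7. D. Golovin, D. Sculley, H. B. McMahan, M. Young. Large-scale learning with less RAM via randomization. *ICML*, 2013.
8. W. Kinzel, R. Urbanczik. On-line learning in a discrete state space. arXiv:cond-mat/9705257.
9. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
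10. Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
11. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.
12. A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
13. M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *FOCS*, 2024.
14. I. Issa, A. B. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inform. Theory* 66, 2020.
15. K. Böröczky, G. Wintsche. Covering the sphere by equal spherical balls. *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*, 2003.
16. S. Artstein-Avidan, A. Giannopoulos, V. D. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.
17. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
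18. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
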